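# When Projected Adaptive Methods Stop: A Sharp Long Term Memory Threshold for Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaX was designed to slow down when gradients decay, and was shown to do so on a one-dimensional example where Adam does not. We determine how much memory this property needs for a fixed smooth convex objective with exact gradients and a convex constraint. We assume that a minimizer exists and that the first gradient has no zero entry. Let $\theta_t$ be the weight of the newest squared gradient in the second moment. For vanishing, non-summable step sizes, any fixed momentum, and no constant floor in the denominator, the iterates converge on every such problem if and only if $\sum_t\theta_t<\infty$. In that case their path has finite length. AdaX meets this condition and AdaGrad does not. Forgetting can even prevent minimization: with step sizes $\alpha/\sqrt t$, projected AdaGrad can stay a fixed amount above the minimum of a smooth convex function on a linear subspace of $\mathbb R^8$ forever.

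## 1. Introduction

Adaptive methods divide each gradient coordinate by the root of an average of its past squares. AdaGrad uses the uniform average (Duchi et al., 2011), while Adam favors recent gradients (Kingma & Ba, 2015). Reddi et al. (2018) showed that Adam can have linear regret and proposed longer memory as a cure. Their counterexample has since been extended to all fixed moment parameters (Heilman & Mohanty, 2026) and to slowly decaying maxima (Zhang et al., 2026). These examples use changing or random losses, and AdaGrad converges on them.

Li et al. (2020) raised a different objection. On a problem with geometrically decaying gradients, Adam keeps moving until it passes the optimum and enters a flat region. Their algorithm AdaX gives exponentially more weight to old gradients, and its updates on that problem have a finite sum. It is natural to ask whether AdaX stops on all smooth convex problems, and whether so much memory is needed for this.

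Existing results suggest that uniform averaging should be enough. Sufficient conditions for small regret or small gradients cover many weight sequences, including AdaGrad's (Huang et al., 2019; Zou et al., 2019; Alacaoglu et al., 2020). Without constraints, AdaGrad's iterates converge on smooth convex functions that have a minimizer (Traoré & Pauwels, 2021). We show that the answer changes when the projection step, which is part of both AdaGrad and AdaX, is present.

We make three **contributions**, under the assumptions of Section 2.

(1) Every average that eventually forgets its first gradient can fail to stop. Without a constant floor in the denominator, its iterates oscillate forever on a fixed $C^\infty$ convex function over a rectangle in $\mathbb R^3$.

(2) Suppose that $\theta_t\ge c/t$ with $0<c\le1$, that the step sizes have order $t^{-1/2}$, and that the floor is $O(t^{-c/2})$. Then even the objective values can fail to reach the minimum, on a linear subspace in dimension $2\lfloor1/c\rfloor+6$. For $\theta_t=c/t$ and zero floor, a dimension of order $1/c$ is necessary.

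(3) With vanishing, non-summable step sizes, the condition $\sum_t\theta_t<\infty$ guarantees convergence to a minimizer along a path of finite length. Together with (1), this identifies exactly how far the memory of AdaX can be shortened.

## 2. Background and Notations

**Overview of Adaptive Methods.** We study Algorithm 1. Squares and roots of vectors are taken entrywise, and $\|z\|_H^2=\langle z,Hz\rangle$. Line 5 is the usual projection of $x_t-\alpha_tH_t^{-1}m_t$ onto $\mathcal F$ in the norm $\|\cdot\|_{H_t}$.

> **Algorithm 1: Projected adaptive method**
>
> **Input:** $x_1\in\mathcal F$; step sizes $\alpha_t>0$; momentum $\beta\in[0,1)$; weights $\theta_1=1$ and $\theta_t\in[0,1)$ for $t\ge2$; floors $\epsilon_t\ge0$ with a finite limit $\epsilon_\infty$.
>
> Set $m_0=\hat v_0=0$. For $t=1,2,\dots$:
> 1. $g_t=\nabla f(x_t)$
> 2. $m_t=\beta m_{t-1}+(1-\beta)g_t$
> 3. $\hat v_t=(1-\theta_t)\hat v_{t-1}+\theta_tg_t^2$
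> 4. $H_t=\operatorname{diag}(\sqrt{\hat v_t})+\epsilon_tI$
> 5. $x_{t+1}=\arg\min_{x\in\mathcal F}\{\alpha_t\langle m_t,x\rangle+\frac12\|x-x_t\|_{H_t}^2\}$

Put $W_t=\prod_{s=2}^t(1-\theta_s)^{-1}$. The weight of $g_1^2$ in $\hat v_t$ is $1/W_t$. It tends to zero exactly when $\sum_t\theta_t=\infty$, and we then say that the memory *fades*.

*Table 1. Designs of the second moment.*

| Method | $\theta_t$ | Memory fades? |
|---|---|---|
| Adam, $0<\beta_2<1$ | $(1-\beta_2)/(1-\beta_2^t)\ge1/t$ | yes |
| AdaGrad | $1/t$ | yes |
| NosAdam with exponent $\gamma$ | $t^{-\gamma}/\sum_{s\le t}s^{-\gamma}$ | iff $\gamma\le1$ |
| AdaX, $\beta_2>0$ | $\beta_2/((1+\beta_2)^t-1)$ | no |

The standard AdaGrad step $\alpha g_t/((\sum_{s\le t}g_s^2)^{1/2}+\epsilon)$ corresponds to $\alpha_t=\alpha/\sqrt t$ and $\epsilon_t=\epsilon/\sqrt t$. Its floor therefore vanishes in our normalization. A bias correction of $m_t$ can be absorbed into $\alpha_t$.

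**Problem Class.** We call a problem *admissible* if it satisfies the following assumptions.

> **A1.** $f:\mathbb R^d\to\mathbb R$ is convex, and its gradient is $L$-Lipschitz for some $L>0$.
>
> **A2.** $\mathcal F$ is closed and convex, and $f$ attains its minimum $f^*$ over $\mathcal F$ at some $x^*$.
>
> **A3.** No entry of $\nabla f(x_1)$ is zero.

Assumption A3 makes every $H_t$ positive definite. Li et al. use the same condition in their non-convex analysis. The *length* of a run is $\sum_t\|x_{t+1}-x_t\|$.

**Self-contracted Sequences.** A sequence $Z_0,\dots,Z_N$ is self-contracted if $\|Z_j-Z_k\|\le\|Z_i-Z_k\|$ whenever $i\le j\le k$. Böhm & Daniilidis (2022) used this property to bound the length of proximal gradient descent. We need the following result for a non-Euclidean norm.

**Fact 2.1** (Stepanov & Teplitskaya, 2017). *For every finite-dimensional normed space there is a constant $C$ such that the length of each finite self-contracted sequence is at most $C$ times its diameter.*

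**Smooth Convex Interpolation.** One of our examples is built from prescribed gradients.

**Fact 2.2** (Azagra & Mudarra, 2017; for finite families, Taylor et al., 2017). *Suppose that a family of triples $(x_i,G_i,f_i)$ satisfies*
$$f_i-f_j-\langle G_j,x_i-x_j\rangle\ge\tfrac1{2L}\|G_i-G_j\|^2\qquad\text{for all }i,j.$$
*Then some convex $f$ on $\mathbb R^d$ with $L$-Lipschitz gradient has $f(x_i)=f_i$ and $\nabla f(x_i)=G_i$ for all $i$.*

## 3. Problem of Fading Memory Revisited

In the example of Li et al., the loss changes with time, and its gradient is $C\lambda^{t-1}$ while the iterate is positive. If $\beta_2<\lambda^2$, Adam's denominator decays as fast as this gradient. AdaGrad has no such difficulty there. We now give fixed objectives on which it also fails to stop.

The mechanism is that the second moment records the part of the gradient that the constraint cancels. Suppose that two coordinates are constrained to have a common value $y$, and that their partial derivatives are $p_t/2+\nu_t$ and $p_t/2-\nu_t$. Write $\bar p_t=(1-\beta)\sum_{s\le t}\beta^{t-s}p_s$. Line 5 becomes
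$$y_{t+1}=y_t-\alpha_t\bar p_t/w_t,\tag{1}$$
where $w_t$ is the sum of the two corresponding entries of $H_t$. If $y$ is restricted to an interval, the result is clipped to it. The normal component $\nu_t$ does not appear in the numerator, but it can determine $w_t$.

**Theorem 3.1.** *Suppose that $(\alpha_t)$ is bounded, $\sum_t\alpha_t=\infty$, $\sum_t\theta_t=\infty$ and $\epsilon_\infty=0$. For every $\beta\in[0,1)$ there is an admissible problem with $f\in C^\infty(\mathbb R^3)$ and*
$$\mathcal F=\{(u,u,y):0\le u\le1,\ |y|\le1\}$$
*on which the last coordinate of $x_t$ equals each of $1$ and $-1$ infinitely often.*

All proofs are in the Appendix. In this example a constant normal component keeps the denominator of $u$ large, while fading memory sends the denominator of $y$ to zero. Thus $y$ eventually behaves as if it were minimized exactly for each $u$, and we make its preferred value alternate as $u\downarrow0$. The geometry is close in spirit to the examples of Bolte & Pauwels (2022) for exact line search and block coordinate descent.

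**Failure of the Objective Values.** On a bounded domain, AdaGrad's regret bound still controls the average loss. On an unbounded domain this protection is lost.

**Theorem 3.2.** *Let $c\in(0,1]$ and $\beta\in[0,1)$. Suppose that $\theta_t\ge c/t$ for all $t$, $\alpha_t=\Theta(t^{-1/2})$ and $\epsilon_t=O(t^{-c/2})$. There is an admissible problem in dimension $d=2\lfloor1/c\rfloor+6$ in which $\mathcal F$ is a linear subspace containing a global minimizer of $f$, and*
$$f(x_t)\ge f^*+1\ \text{ for all }t,\qquad \|x_t\|\to\infty,\qquad\nabla f(x_t)\to0 .$$

For AdaGrad, with or without its usual $\epsilon$, and for Adam without a floor, we may take $c=1$ and $d=8$. We know of no earlier example in which AdaGrad, with exact gradients and its own metric projection, fails to minimize a smooth convex function that has a minimizer.

In the construction, several coordinates take turns. A coordinate whose denominator has faded is pushed far away at almost no cost in objective value. A normal component then raises its denominator, so that it returns too slowly. While it is held there, the next coordinate's denominator fades.

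## 4. The Long Term Memory Threshold

We next show that memory which does not fade rules out both failures. With momentum and a changing metric, the iterates need not be self-contracted. The following consequence of Fact 2.1 allows additive errors.

**Lemma 4.1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$. Suppose that $e_t\ge0$ and $\|z_{t+1}-z_s\|\le\|z_t-z_s\|+e_t$ for all $0\le t<s\le N$. Then*
$$\sum_{t<N}\|z_{t+1}-z_t\|\le C\Big(\|z_0-z_N\|+\sum_{t<N}e_t\Big),$$
*where $C$ depends only on the normed space.*

For Algorithm 1, the errors turn out to be a vanishing fraction of the recent step lengths. They can therefore be absorbed into the left side.

**Theorem 4.1.** *Let $\alpha_t\to0$, $\sum_t\alpha_t=\infty$ and $\beta\in[0,1)$. If $\sum_t\theta_t<\infty$ or $\epsilon_\infty>0$, then on every admissible problem the run has finite length and converges to a minimizer. The same conclusion holds for AMSGrad, whose $\hat v_t$ is the running maximum of an exponential moving average of $g_t^2$.*

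The theorem needs no bounded domain, gradient bound or Łojasiewicz inequality. Combining it with Theorem 3.1 gives the characterization.

**Corollary 4.1.** *Let $\alpha_t\to0$, $\sum_t\alpha_t=\infty$ and $\beta\in[0,1)$. The following are equivalent for Algorithm 1.*

1. *On every admissible problem, the run has finite length and converges to a minimizer.*
2. *The iterates converge on every admissible problem in $\mathbb R^3$ with compact $\mathcal F$.*
3. *$\sum_t\theta_t<\infty$ or $\epsilon_\infty>0$.*

Finally, the dimension in Theorem 3.2 must grow as the forgetting slows down.

**Theorem 4.2.** *Let $c\in(0,1)$, $\beta\in[0,1)$, $W_t=O(t^c)$, $\alpha_t=\Theta(t^{-1/2})$ and $\epsilon_t=0$. Then $f(x_t)\to f^*$ on every admissible problem of dimension $d\le1+1/c$.*

For the schedule $\theta_t=c/t$ ($t\ge2$) with zero floor, the smallest dimension in which the values can fail therefore lies in $(1+1/c,\ 6+2/c]$.

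## 5. Comparisons

Table 2 applies the theorems to the methods of Table 1. For NosAdam we use $W_t=\sum_{s\le t}s^{-\gamma}$, and $\theta_t\ge(1-\gamma)/t$ when $0<\gamma<1$.

*Table 2. Behavior on admissible problems with $\alpha_t=\alpha/\sqrt t$ and any fixed momentum. The floor is zero unless stated.*

| Method | Iterates | Does $f(x_t)\to f^*$? |
|---|---|---|
| AdaX; AMSGrad; NosAdam, $\gamma>1$ | finite length | always |
| Any weights, constant floor $\epsilon>0$ | finite length | always |
| NosAdam, $\gamma=1$ | can oscillate in $\mathbb R^3$ | always |
| NosAdam, $0<\gamma<1$ | can oscillate in $\mathbb R^3$ | first fails at $d=\Theta(1/(1-\gamma))$ |
| AdaGrad (usual $\epsilon$ allowed); Adam | can oscillate in $\mathbb R^3$ | can fail in $\mathbb R^8$ |

Li et al. prove that $H_t/\alpha_t$ is non-decreasing for AdaX, which is the condition emphasized by Reddi et al. AdaGrad has this property too, so it is not enough for stopping. What separates AdaX is that its second moment keeps a fixed share of the first gradient. A constant floor has the same effect, but gives up invariance under rescaling of $f$.

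## 6. Conclusion

With vanishing, non-summable step sizes, AdaX stops on every admissible problem. Without a constant floor, its exponentially decaying $\theta_t$ can be replaced by any summable sequence and by no other. The counterexamples use constraints, which is unavoidable for standard AdaGrad, and their objectives depend on the hyper-parameters. The exact dimension at which the objective values first fail remains open.

## A. Appendix

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$.

### A.1. Proof of Theorem 3.1

**The function.** Let $\bar\alpha=\sup_t\alpha_t$, $\sigma=\min\{1,(1-\beta)/(8\bar\alpha)\}$ and $r_k=8^{-k}$. Fix a convex $C^\infty$ function $\varphi$ with $\varphi=0$ on $(-\infty,0]$ and $\varphi'=1$ on $[1,\infty)$. Define
$$F(u,y)=\sum_{k\ge1}\lambda_kr_k\,\varphi\big(u/r_k-2+(-1)^ky\big),\qquad f(u,u',y)=u-u'+F(u,y).$$
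The coefficients $\lambda_k>0$ will be chosen subject to
$$\lambda_k\le\sigma\,8^{-k^2-2k-4},\qquad\lambda_{k+1}\le\lambda_k/2.\tag{2}$$
The derivatives of order $m\ge1$ of the $k$-th term are $O(\lambda_kr_k^{1-m})$. So $f$ is convex and $C^\infty$, with a Lipschitz gradient.

For $|y|\le1$, the gradient of the $k$-th term is zero if $u\le r_k$, and equals $\lambda_k(1,(-1)^kr_k)$ if $u\ge4r_k$. Hence, on $[0,1]\times[-1,1]$:

- (a) $|F_y|\le F_u\le\sigma u$;
- (b) $F_u\le2\lambda_k$ if $u\le8r_k$;
- (c) $F_u\ge\lambda_k$ if $u\ge4r_k$;
- (d) $(-1)^kF_y\ge\frac{14}{15}\lambda_kr_k$ if $4r_k\le u\le8r_k$.

Start at $x_1=(1,1,0)$. By (d) with $k=1$, A3 holds.

Let $\bar p_t$ and $\bar q_t$ be the momentum averages of $F_u$ and $F_y$ along the run. Both have absolute value at most $1$. Up to clipping, the updates are
$$u_{t+1}=u_t-\alpha_t\bar p_t/w_t,\qquad y_{t+1}=y_t-\alpha_t\bar q_t/h_t,$$
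where $2\le w_t\le3+2\sup_s\epsilon_s$ and $h_t$ is the third entry of $H_t$. In particular, $u_t$ is non-increasing.

**The slow coordinate.** Put $\omega=1-\bar\alpha\sigma$, so that $\omega\ge\max\{7/8,(1+\beta)/2\}$. We claim that $\bar p_t\le2\sigma u_t$ and $u_{t+1}\ge\omega u_t$. If the second inequality holds before time $t$, then (a) gives
$$\bar p_t\le(1-\beta)\sigma u_t\sum_{i\ge0}(\beta/\omega)^i\le2\sigma u_t,$$
which implies the second inequality at time $t$. The claim follows by induction, and $u_t$ is never clipped.

Let $s_k$ be the first time with $u_t\le8r_k$, and $e_k$ the first time with $u_t<4r_k$. By (c), $\bar p_t\ge(1-\beta)\lambda_k$ for $t<e_k$. Since $\sum_t\alpha_t=\infty$, we get $e_k\le E_k$ for an integer $E_k$ that depends on $\lambda_k$ and on no other coefficient.

The claim and (b) give $u_{s_k}\ge7r_k$ and $\bar p_{s_k+i}\le16\sigma r_k\beta^i+2\lambda_k$. With $n_k=\lfloor r_k/(\bar\alpha\lambda_k)\rfloor$, it follows that
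$$u_{s_k+n_k}\ge7r_k-\frac{8\bar\alpha\sigma r_k}{1-\beta}-\bar\alpha n_k\lambda_k\ge5r_k.\tag{3}$$

**Choice of the coefficients.** For $k\ge2$ and $t\ge E_{k-1}$, (a) and (b) give $|F_y(u_t,y_t)|\le2\lambda_{k-1}\le r_k^2/32$. Therefore
$$h_t\le\frac{r_k^2}{32}+\prod_{s=E_{k-1}+1}^t(1-\theta_s)^{1/2}+\epsilon_t .$$
The last two terms tend to zero. So $h_t\le r_k^2/6$ for all $t\ge M_k$, where $M_k$ depends on $\lambda_{k-1}$ and on no other coefficient.

Choose any $\lambda_1$ allowed by (2). Given $\lambda_{k-1}$, choose $\lambda_k$ so small that (2) holds, $n_k\ge M_k$, and $\beta^{n_k}\le\lambda_kr_k/5$. This is possible because $n_k$ has order $1/\lambda_k$ as $\lambda_k\to0$.

**The oscillation.** Let $k\ge2$ and $s_k+n_k\le t<e_k$. By (b), (d) and the choice of $\lambda_k$,
$$\bar p_t\le3\lambda_k,\qquad(-1)^k\bar q_t\ge\tfrac{14}{15}\lambda_kr_k-2\beta^{n_k}\ge\tfrac12\lambda_kr_k,\qquad h_t\le r_k^2/6.$$
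By (3), $u_t$ falls by at least $r_k$ during these steps, so their step sizes sum to at least $2r_k/(3\lambda_k)$. The unclipped increments of $y$ all have sign $(-1)^{k+1}$, and their total size is at least
$$\frac{2r_k}{3\lambda_k}\cdot\frac{\lambda_kr_k}2\cdot\frac6{r_k^2}=2.$$
Hence $y_{e_k}=(-1)^{k+1}$. Since $e_{k-1}\le s_k<e_k$, these times are distinct. ∎

### A.2. Proof of Theorem 3.2

We prescribe vectors $G_t$, run Algorithm 1 with $g_t=G_t$, and then use Fact 2.2 to find an objective with these gradients.

Let $n=\lfloor1/c\rfloor+2$. Since $n-1>1/c$, we can fix $\kappa$ with $\frac1{2(n-1)}<\kappa<\frac c2$. Put
$$a=\tfrac14+\tfrac\kappa2,\qquad\zeta=\kappa(n-1)-\tfrac12,\qquad\ell_t=1+\log t,\qquad b_t=t^{-a}/\ell_t,\qquad T_k=e^{k^2}.$$
Then $\kappa<a<1/2$, $\zeta>0$ and $-\frac{d}{dt}b_t\asymp b_t/t$. We use a sufficiently large integer $k_0$. All implied constants are independent of $k_0$.

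**Step 1: the gradients.** Split the $d=2(n+1)$ coordinates into pairs $j=0,\dots,n$. Let $\mathcal F$ be the subspace on which both entries of each pair $j$ have a common value $y_j$, and let $x_1=0$. On pair $j$, set
$$G_t=\big(p_{j,t}/2+\nu_{j,t},\ p_{j,t}/2-\nu_{j,t}\big).$$
Thus $\langle G_t,x\rangle=\langle p_t,y\rangle$ for $x\in\mathcal F$, and each $y_j$ follows (1).

For pair $0$, take $p_{0,t}=-b_t$ and $\nu_{0,t}=t^{-\kappa}$. For $1\le j\le n$, take
$$\nu_{j,t}=\max\Big\{t^{-\kappa},\ \max_{k\ge1,\ k\equiv j\ (\mathrm{mod}\ n)}\mu_k(t)\Big\},\qquad
\mu_k(t)=k^{-2}\min\big\{(t/T_k-3)_+,\ 1,\ (T_{k+1}/t)^\kappa\big\}.$$
Each $t^\kappa\nu_{j,t}$ is non-decreasing in $t$.

To define $p_{j,t}$ for $j\ge1$, put
$$R_k=T_{k-n+1}^{\kappa/2},\qquad P_k=k^{-4}R_kT_k^{-a},\qquad A_k=k^{-4}R_{k+n}T_{k+1}^{-a}=k^{-4}T_{k+1}^{-1/4}.$$
Taking logarithms shows that $P_k$ and $A_k$ eventually decrease faster than any geometric sequence, and that
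$$A_k/P_k\asymp e^{\zeta k}.\tag{4}$$
The function $t\mapsto p_{j,t}$ is zero except for two piecewise linear pulses for each $k\ge k_0$ with $k\equiv j\pmod n$.

- The *push* is a tent supported on $[T_k,2T_k]$, with value $-P_k$ at the midpoint. Its *height* is $P_k$ and its *rank* is $R_k$.
- The *hold* is a trapezoid supported on $[8T_k,10T_{k+1}]$, with value $A_k$ on $[9T_k,9T_{k+1}]$. Its height is $A_k$ and its rank is $R_{k+n}$.

If a pulse has support $[s,s']$, call $[s,2s']$ its *range*. For a fixed pair and large $k_0$, the ranges are disjoint and the ranks are non-decreasing in time. Moreover, if $u$ is in the range of a pulse, no later pulse of that pair starts before $2u$.

On the pulses with index $k$ we have $|p_{j,t}|\le e^{-k^2/4}$ and $\nu_{j,t}\ge e^{-O(k)}$. Also $b_t\le t^{-\kappa}$. So, for large $k_0$, we have $|p_{j,t}|\le\nu_{j,t}$ for all $j$ and $t$.

The functions $t^{-\kappa}$, $b_t$, $\mu_k(t)$ and the pulses all have size $O(1/\ell_t)$ and slope $O(1/(t\ell_t))$, uniformly in $k$. Hence
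$$\|G_t\|\lesssim1/\ell_t,\qquad\|G_{t+1}-G_t\|\lesssim1/(t\ell_t).\tag{5}$$

**Step 2: the denominators.** We show that
$$\min_{t/2<s\le t}\nu_{j,s}\lesssim w_{j,t}\lesssim\nu_{j,t}.\tag{6}$$
Consider one entry of pair $j$ and drop the index $j$. Its squared gradient lies in $[\nu_t^2/4,\,3\nu_t^2]$. The times $s\in(t/2,t]$ have total weight $1-\prod_s(1-\theta_s)\ge1-e^{-c/2}$ in $\hat v_t$. This proves the lower bound.

For the upper bound, let $\xi=(c-2\kappa)/2$. Choose $t_1\ge1$ such that $(1-c/t)(1-1/t)^{-2\kappa}\le1-\xi/t$ for $t>t_1$, and put $K=\max\{3t_1^{2\kappa},3c/\xi\}$. Monotonicity of $t^\kappa\nu_t$ gives $\hat v_t\le K\nu_t^2$ for $t\le t_1$. If $t>t_1$ and this bound holds at $t-1$, then
$$\hat v_t/\nu_t^2\le(1-\theta_t)K(1-1/t)^{-2\kappa}+3\theta_t\le K-(K\xi-3c)/t\le K.$$
Here we used that the middle expression is non-increasing in $\theta_t$, and that $\theta_t\ge c/t$. Finally, $\epsilon_t\lesssim t^{-\kappa}\le\nu_t$. This proves (6).

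Write $\Delta_u=y_{u+1}-y_u\in\mathbb R^{n+1}$ and $\delta_u=\Delta_{0,u}$. Since $-\bar p_{0,u}\asymp b_u$, (1) and (6) give
$$\delta_u\asymp u^{a-1}/\ell_u,\qquad b_u\delta_u\asymp1/(u\ell_u^2).\tag{7}$$

Let $u$ be in the range of a pulse of pair $j$ with index $k$, height $h$ and rank $R$. Then $\ell_u\asymp k^2$, and
$$h\lesssim k^{-2}R\,b_u,\qquad\alpha_uh/w_{j,u}\lesssim\delta_u/R.\tag{8}$$
The first bound follows directly from the definitions. For the second, consider the two kinds of pulse.

- For a push, (6) and the term $\mu_{k-n}$ give $w_{j,u}\gtrsim k^{-2}R_k^2T_k^{-\kappa}$. Hence $\alpha_uh/w_{j,u}\lesssim k^{-2}T_k^{a-1}/R_k\asymp\delta_u/R$.
- For a hold, the term $\mu_k$ gives $w_{j,u}\gtrsim k^{-2}$. The ratio of $\alpha_uh/w_{j,u}$ to $\delta_u/R$ is then $O((u/T_{k+1})^{1/2-a})=O(1)$.

For $j\ge1$, split $\Delta_{j,u}=\Delta'_{j,u}+\Delta''_{j,u}$. The part $\Delta'$ comes from the terms $s>u/2$ of $\bar p_{j,u}$, and $\Delta''$ from the remaining terms.

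- $\Delta'_{j,u}$ vanishes outside the ranges. In the range of a pulse of rank $R$, its sign is opposite to that of the pulse, and $|\Delta'_{j,u}|\lesssim\delta_u/R$.
- $\Delta''_{j,u}$ vanishes for $u<T_{k_0}$. It satisfies $|\Delta''_{j,u}|\lesssim\beta^{u/2}$, because $\alpha_u/w_{j,u}\lesssim u^{\kappa-1/2}\le1$.

**Step 3: a monotonicity inequality.** For large $k_0$, all integers $t,u\ge1$ and $u'\in\{u,u+1\}$ satisfy
$$\operatorname{sgn}(u'-t)\,\langle p_{u'}-p_t,\Delta_u\rangle\ge\tfrac12|b_{u'}-b_t|\,\delta_u.\tag{9}$$
We may assume $t\ne u'$. Pair $0$ contributes exactly $Q=|b_{u'}-b_t|\delta_u$. It suffices to show that each other pair contributes at least $-o(1)Q$, uniformly as $k_0\to\infty$.

By (7), $Q\gtrsim(u\ell_u)^{-2}$. The contribution of $\Delta''_{j,u}$ is $O(\beta^{u/2})$ and vanishes for $u<T_{k_0}$, so it is $o(1)Q$.

For $\Delta'_{j,u}$, suppose that $u$ is in the range of a pulse of height $h$ and rank $R$.

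*Case $t\le2u$.* Every pulse of pair $j$ that starts before $2u$ has rank at most $R$. Its slope at time $s$ is at most a constant times its height divided by $s$. By (8), this is $O(k_0^{-2}R\,|\frac{d}{ds}b_s|)$. Integration gives
$$|p_{j,u'}-p_{j,t}|\lesssim k_0^{-2}R\,|b_{u'}-b_t|.$$
The contribution is therefore $O(k_0^{-2})Q$ in absolute value.

*Case $t>2u$.* Now $Q\gtrsim b_u\delta_u$, the contribution is $(p_{j,t}-p_{j,u'})\Delta'_{j,u}$, and $|p_{j,u'}|\le h$. For a push, $\Delta'_{j,u}\ge0$, and $p_{j,t}\ge-h$ because later pushes are smaller. For a hold, $\Delta'_{j,u}\le0$, and $p_{j,t}\le h$ because later holds are smaller. In both cases (8) shows that the contribution is at least
$$-2h|\Delta'_{j,u}|\ge-O(k_0^{-2})\,b_u\delta_u.$$

This proves (9). We now fix $k_0$.

**Step 4: the function values.** Set $f_1=0$ and $f_{u+1}=f_u+\frac12\langle p_u+p_{u+1},\Delta_u\rangle$. The bounds of Step 2 give $|f_{u+1}-f_u|\lesssim1/(u\ell_u^2)$, so $(f_t)$ is bounded.

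For $s\ne t$, put $m=\min\{s,t\}$ and $r=\min\{|s-t|,m\}$. Summing (9) gives
$$f_s-f_t-\langle G_t,x_s-x_t\rangle\ge\frac14\sum_{u=m}^{\max\{s,t\}-1}\big(|b_u-b_t|+|b_{u+1}-b_t|\big)\delta_u .$$
Keep only the terms $m\le u<m+r$, for which $\delta_u\asymp\delta_m$. If $t=m$, the bracket is $\gtrsim(u+1-m)b_m/m$. If $t>m$, it is $\gtrsim(m+r-u)b_m/m$. By (7), the sum is $\gtrsim r^2/(m\ell_m)^2$.

On the other hand, (5) gives $\|G_s-G_t\|\lesssim r/(m\ell_m)$. The triples $(x_t,G_t,f_t)$ therefore satisfy the inequalities of Fact 2.2 for all sufficiently large $L$.

**Step 5: $\langle p_t,y_t\rangle\to\infty$.** By (7) and (8), the increments $\Delta'$ caused by push $k$ sum to at most a constant times $k^{-2}T_k^a/R_k=k^{-6}/P_k$.

This bound is attained up to a constant. Indeed, for large $k$ we have $\nu_{j,u}=\mu_{k-n}(u)\asymp k^{-2}R_k^2T_k^{-\kappa}$ on $[T_k,2T_k]$. On the middle half of that interval, $|p_{j,u}|\ge P_k/2$. The upper bound in (6) then gives $\Delta'_{j,u}\gtrsim\delta_u/R_k$ there.

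The increments $\Delta'$ caused by hold $k$ have total size $\lesssim k^{-2}T_{k+1}^a/R_{k+n}=k^{-6}/A_k$. The increments $\Delta''$ are absolutely summable. Both $k^{-6}/P_k$ and $k^{-6}/A_k$ grow faster than geometrically, and the second is negligible against the first by (4). So, for large $k$ and $j\equiv k\pmod n$,
$$y_{j,t}\lesssim k^{-6}/P_k\ \text{ during push }k,\qquad y_{j,t}\gtrsim k^{-6}/P_k\ \text{ during hold }k.$$

Every large $t$ lies in some interval $[9T_k,9T_{k+1}]$. There, hold $k$ contributes at least a constant times $k^{-6}e^{\zeta k}$ to $\langle p_t,y_t\rangle$. Any other active hold contributes a nonnegative amount, and an active push contributes at least $-O(k^{-6})$. Pair $0$ contributes $-b_ty_{0,t}\ge-O(1)$ by (7). Hence $\langle p_t,y_t\rangle\to\infty$.

**Step 6: the minimizer.** Put $f^*=\inf_tf_t-1$. Let $x^*\in\mathcal F$ have $y_0=Y$ and $y_j=0$ for $j\ge1$. By Step 5 and $b_t>0$, we can choose $Y>0$ so large that
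$$\langle G_t,x_t-x^*\rangle=\langle p_t,y_t\rangle+b_tY\ge\sup_sf_s-f^*+1\qquad\text{for all }t.$$
Increase $L$ so that $\|G_t\|^2\le2L$ for all $t$. The triple $(x^*,0,f^*)$ then satisfies both inequalities of Fact 2.2 with every $(x_t,G_t,f_t)$.

Let $f$ interpolate all these triples. The point $x^*$ is a global minimizer because $\nabla f(x^*)=0$, and A3 holds because $|p_{j,1}|\le\nu_{j,1}$. By induction, Algorithm 1 on $f$ produces exactly the points $x_t$. Thus $f(x_t)=f_t\ge f^*+1$. Finally, (7) gives $\|x_t\|\to\infty$ and (5) gives $\nabla f(x_t)\to0$. ∎

### A.3. Proof of Lemma 4.1

Give $\mathbb R^d\times\mathbb R$ the norm $\|(z,r)\|=\|z\|+|r|$, and let $Z_t=(z_t,\sum_{u=t}^{N-1}e_u)$. For $t\le s$,
$$\|Z_t-Z_s\|=\|z_t-z_s\|+\sum_{u=t}^{s-1}e_u.$$
By hypothesis this is non-increasing in $t$. So $(Z_t)$ is self-contracted, and its diameter is at most $2\|Z_0-Z_N\|$. Its length is at least that of $(z_t)$. Fact 2.1 completes the proof. ∎

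### A.4. Auxiliary Lemma for Convergence Analysis

From now on, let $\Delta_t=x_{t+1}-x_t$ and
$$\rho=\sqrt\beta,\qquad D_t=\sum_{k\le t}\rho^{t-k}\|\Delta_k\|,\qquad a_t=(1-\beta^t)\alpha_t,\qquad B=\frac{L}{2(1-\rho)}.$$

**Lemma A.1.** *On an admissible problem, every $z\in\mathcal F$ satisfies*
$$a_t\big[f(x_{t+1})-f(z)-\tfrac L2D_t^2\big]\le\langle H_t\Delta_t,z-x_{t+1}\rangle\le\tfrac12\|x_t-z\|_{H_t}^2-\tfrac12\|x_{t+1}-z\|_{H_t}^2.\tag{10}$$
*Suppose also that $\alpha_t/\lambda_{\min}(H_t)\to0$. Then:*

1. *$\sum_t\|\Delta_t\|_{H_t}^2/\alpha_t<\infty$, $D_t\to0$, and $f(x_t)$ converges.*
2. *The sequences $g_t$ and $H_t$ are bounded.*
3. *For all large $t$ and all $z\in\{x^*\}\cup\{x_s:s>t\}$,*
$$\|x_{t+1}-z\|_{H_t}\le\|x_t-z\|_{H_t}+\sqrt{2B\alpha_t}\,D_t .$$

*The same statements hold for AMSGrad.*

*Proof.* Optimality in line 5 gives $\alpha_t\langle m_t,x_{t+1}-z\rangle\le\langle H_t\Delta_t,z-x_{t+1}\rangle$. We have $\alpha_tm_t=a_t\sum_{k\le t}\pi_kg_k$, where the weights $\pi_k=(1-\beta)\beta^{t-k}/(1-\beta^t)$ sum to one. Convexity and smoothness give
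$$\langle g_k,x_{t+1}-z\rangle\ge f(x_{t+1})-f(z)-\tfrac L2\|x_{t+1}-x_k\|^2.$$
Since $\sum_{k\le j}\pi_k\le\beta^{t-j}$, Minkowski's inequality gives $\sum_k\pi_k\|x_{t+1}-x_k\|^2\le D_t^2$. This proves the first inequality in (10). The second follows by expanding the squares.

Let $\mathcal E_t=f(x_{t+1})+\rho BD_t^2$. Apply the first inequality of (10) with $z=x_t$, and use $L/2+\rho B=B$ and $D_t^2\le\rho D_{t-1}^2+\|\Delta_t\|^2/(1-\rho)$. For large $t$ this gives
$$\mathcal E_t\le\mathcal E_{t-1}-\frac{\|\Delta_t\|_{H_t}^2}{\alpha_t}+\frac{B\|\Delta_t\|^2}{1-\rho}\le\mathcal E_{t-1}-\frac{\|\Delta_t\|_{H_t}^2}{2\alpha_t}.$$
Since $\mathcal E_t\ge f^*$, the sum in part 1 is finite and $\mathcal E_t$ converges. It follows that $\Delta_t\to0$, $D_t\to0$ and $f(x_t)$ converges.

Optimality of $x^*$ gives $\langle\nabla f(x^*),x_t-x^*\rangle\ge0$. Smoothness and convexity then imply
$$\|g_t-\nabla f(x^*)\|^2\le2L\,(f(x_t)-f^*),\tag{11}$$
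which proves part 2.

Each $z$ in part 3 has $f(z)\le\mathcal E_t$, because $\mathcal E_t$ is eventually non-increasing. The left side of (10) is then at least $-\alpha_tBD_t^2$. Rearranging and taking square roots proves part 3. ∎

### A.5. Proof of Theorem 4.1

In each case of the theorem, $\inf_t\lambda_{\min}(H_t)>0$. For summable $\theta_t$ this follows from $\hat v_t\ge g_1^2/W_t$ and A3. For $\epsilon_\infty>0$ it is immediate, and for AMSGrad $\hat v_t$ is non-decreasing. So Lemma A.1 applies, and the norms $\|\cdot\|_{H_t}$ are uniformly equivalent to the Euclidean norm.

**The values converge to $f^*$.** Let $\tau_t=\sum_{s\le t}\alpha_s$. Part 1 of Lemma A.1 and Cauchy–Schwarz give $\|x_{t+1}-x^*\|\lesssim\sqrt{\tau_t}$. Suppose that $\lim f(x_t)>f^*$. Then (10) with $z=x^*$ gives $\alpha_t\lesssim\|\Delta_t\|\sqrt{\tau_t}$ for large $t$, so $\|\Delta_t\|^2/\alpha_t\gtrsim\alpha_t/\tau_t$. The series $\sum_t\alpha_t/\tau_t$ diverges because $\tau_t\to\infty$. This contradicts part 1.

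**The metric converges.** By (11), $g_t\to\nabla f(x^*)$.

- If $\sum_t\theta_t<\infty$, then $\hat v_t$ converges because $\|\hat v_t-\hat v_{t-1}\|\lesssim\theta_t$.
- If $\sum_t\theta_t=\infty$, then $\hat v_t\to\nabla f(x^*)^2$.
- For AMSGrad, $\hat v_t$ is monotone and bounded.

Thus $H_t\to H$ for a positive definite $H$.

**The length is finite.** The gradient $Mz/\|z\|_M$ of $\|z\|_M$ is homogeneous of degree zero in $z$. It is also jointly continuous for $M\succ0$ and $\|z\|=1$. Hence the Lipschitz constant of $z\mapsto\|z\|_{H_t}-\|z\|_H$ tends to zero.

Combine this with part 3 of Lemma A.1 and $\|\Delta_t\|\le D_t$. We obtain numbers $\eta_t\to0$ such that, for large $t$,
$$\|x_{t+1}-z\|_H\le\|x_t-z\|_H+\eta_tD_t\qquad\text{for all }z\in\{x^*\}\cup\{x_s:s>t\}.$$

Apply Lemma 4.1 to the sequence $x_{t_0},\dots,x_{T+1},x^*$, with error zero in the last step. Let $S_T=\sum_{t\le T}\|\Delta_t\|$. Since $\sum_{t\le T}D_t\le S_T/(1-\rho)$,
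$$S_T\le S_{t_0-1}+C\|x_{t_0}-x^*\|+\frac{C\sup_{t\ge t_0}\eta_t}{1-\rho}\,S_T,$$
where $C$ depends only on $H$. Choose $t_0$ so that the last coefficient is at most $1/2$. Then $S_T$ is bounded. The iterates converge, and their limit lies in $\mathcal F$ and has value $f^*$. ∎

In Corollary 4.1, statement 3 implies statement 1 by Theorem 4.1, and statement 1 implies statement 2 directly. Statement 2 implies statement 3 by Theorem 3.1.

### A.6. Proof of Theorem 4.2

Since $\hat v_t\ge g_1^2/W_t$, we have $\alpha_t/\lambda_{\min}(H_t)\lesssim t^{(c-1)/2}\to0$. So Lemma A.1 applies.

We control the changing metric through the product of its entries, a device also used for unconstrained AdaGrad by Liu et al. (2023). The diagonal matrices $K_t=\sqrt{W_t}\,H_t$ are entrywise non-decreasing, because
$$W_t\hat v_t=W_{t-1}\hat v_{t-1}+W_t\theta_tg_t^2.$$
Therefore $M_t=K_t/\det K_t$ is entrywise non-increasing.

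Suppose that $\lim f(x_t)>f^*$. By (10), there is $\delta>0$ such that, for large $t$,
$$\|x_{t+1}-x^*\|_{H_t}^2\le\|x_t-x^*\|_{H_t}^2-\delta\alpha_t.$$
Multiply by the factor
$$\frac{\sqrt{W_t}}{\det K_t}=\frac{W_t^{(1-d)/2}}{\det H_t}\gtrsim t^{-c(d-1)/2}\ge t^{-1/2},$$
where we used that $H_t$ is bounded and $d\le1+1/c$. For some $\delta'>0$ and all large $t$,
$$\|x_{t+1}-x^*\|_{M_{t+1}}^2\le\|x_t-x^*\|_{M_t}^2-\delta'/t.$$
The left side is nonnegative and the harmonic series diverges, which is a contradiction. ∎
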